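\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\nv}{\mathrm{nv}}
\newcommand{\ol}{\mathrm{ol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bf On the Duality between Sophisticated and Naive Planning and the Price of Time Consistency in Definite Linear-Quadratic Control with General Discounting}
\author{Claude}
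\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} We study how much a time-consistent solution can cost relative to the pre-committed optimum. The setting is discrete-time linear-quadratic control with multiplicative noise and definite weights, in which the initial time enters through scalar discount factors. The price of a solution concept is its worst cost ratio over all systems of all dimensions. For every horizon and every array of positive discount factors, the price of the feedback equilibrium strategy is shown to equal the price of naive re-optimization under the reciprocal factors, and both equal the value of a semidefinite program. For every nonincreasing log-convex discount function $h$, the price of the feedback equilibrium is determined within a factor of two at each horizon. Its long-horizon limit is exactly $1/(\beta(2-\beta))$, where $\delta=\lim h(j+1)/h(j)$ and $\beta=\lim h(j)/\delta^j$. For mixtures of exponential discount functions, the naive price tends to $\beta^2/(2\beta-1)$ if $\beta>1/2$ and grows exponentially if $\beta<1/2$. The price of the open-loop equilibrium is finite at all horizons only under quasi-hyperbolic discounting. Monotonicity cannot replace the curvature assumptions: one arbitrarily small, sufficiently distant step in the discount function makes the naive price exponential.

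\section{Introduction}

Let $N$ be a positive integer, $\T=\{0,\dots,N-1\}$ and $\T_t=\{t,\dots,N-1\}$. We work with the controlled system
\begin{equation}\label{sys}
X_{k+1}=A_kX_k+B_ku_k+(C_kX_k+D_ku_k)w_k,\qquad X_t=x,\quad k\in\T_t,
\end{equation}
where $X_k\in\R^n$, $u_k\in\R^m$ and the matrices are deterministic. The noise satisfies $\E[w_k|\cF_{k-1}]=0$ and $\E[w_k^2|\cF_{k-1}]=1$, with $\cF_k=\sigma(w_0,\dots,w_k)$ and $\cF_{-1}$ trivial. States and actions at time $k$ are square integrable and $\cF_{k-1}$-measurable. The decision maker at time $t$, called self $t$, has the cost functional
\begin{equation}\label{cost}
J(t,x;u)=\sum_{k=t}^{N-1}h_{t,k}\,\E\big[X_k^TQ_kX_k+u_k^TR_ku_k\big]+h_{t,N}\,\E\big[X_N^TGX_N\big].
\end{equation}
Throughout, $Q_k\ge0$, $G\ge0$ and $R_k>0$. The \emph{discount array} $h=(h_{t,k})_{0\le t\le k\le N}$ consists of positive numbers. A \emph{discount function} is a positive sequence $h(j)$, $j\ge0$, with $h(0)=1$; it defines the array $h_{t,k}=h(k-t)$.

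\medskip
\textbf{Problem (LQ).} Given $(t,x)$, minimize (\ref{cost}) subject to (\ref{sys}).
\medskip

The optimal control of self $0$ is in general abandoned by later selves. Three descriptions of what happens instead are in common use \cite{Strotz,Pollak,HJZ}. A sophisticated planner follows the linear feedback equilibrium strategy, or else an open-loop equilibrium control. A naive planner re-optimizes at each step and carries out only the first action. None of these definitions says how good the outcome is. The following example shows that something is lost.

\begin{example}\label{ex1}\rm
Let $h$ be a discount function and fix $0<t<N$. Take the scalar system in which only the action at time $t$ has an effect, so that $X_N=1+u_t$. Let $Q_k=0$, $R_k=h(N-t)$ and $G=1$. Compare the outcome with the optimum of self $0$.
\end{example}

\emph{Solution.} Under all three descriptions, self $t$ minimizes $u_t^2+(1+u_t)^2$ and takes $u_t=-1/2$, while the other actions vanish. Put $a=h(t)h(N-t)$ and $b=h(N)$. Self $0$ pays $(a+b)/4$, and her optimal cost is $ab/(a+b)$. The ratio is $(1+c)^2/(4c)$ with $c=b/a$. \hfill$\square$

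\medskip
With many active selves, such losses may accumulate. Call a choice of dimensions, matrices, noise and $x\in\R^n$ an \emph{instance}, and let $V=\min_uJ(0,x;u)$.

\medskip
\textbf{Problem (P).} For a given discount array and each of the three solution concepts, find the least $\gamma\in[1,\infty]$ such that the resulting control satisfies $J(0,x;u)\le\gamma V$ in every instance.
\medskip

We call these numbers \emph{prices} and denote them by $\Gamma^{\fb}_N(h)$, $\Gamma^{\ol}_N(h)$ and $\Gamma^{\nv}_N(h)$.

The theory of time-inconsistent linear-quadratic (LQ) control has mainly addressed existence, uniqueness and characterization; see \cite{HJZ,Yong1,Yong2,NLZK} and, for the infinite horizon, \cite{CLW}. Our starting point is the paper of Li, Ni and Zhang \cite{LNZ}. They describe the two kinds of equilibria by nonsymmetric and by symmetric generalized difference Riccati equations (GDREs), and compare them qualitatively. Problem (P) asks for the quantitative comparison. That an equilibrium may perform poorly is known from examples such as \cite{Zhang}. Regret under nearly consistent discounting is considered in \cite{LH}.

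The closest earlier results concern quasi-hyperbolic discounting, $h(j)=\beta\delta^j$ for $j\ge1$. In shortest path problems with $\delta=1$ and $\beta<1$, the naive cost ratio can be exponential \cite{KO}, whereas the sharp bound for the sophisticated ratio is $1/\beta$ \cite{KOR}. The two planners exchange roles when costs are replaced by rewards \cite{OR,KOR}, which is a qualitative precursor of the duality below. Naive quasi-hyperbolic planners with power costs are studied in \cite{AMK}, where a threshold in $\beta$ appears. In the quadratic case the value $1/2$ reflects the classical gain margin of the regulator \cite{AM}, and we claim no novelty for the threshold under quasi-hyperbolic discounting. That model is special because all earlier selves rank later plans in the same way, so a single continuation cost suffices. Under general discounting, each self has her own.

This paper treats general discounting, always under the assumptions attached to (\ref{sys})--(\ref{cost}). The main result is the identity
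\[
\Gamma_N^{\fb}(h)=\Gamma_N^{\nv}(1/h),
\]
valid for every discount array, where $1/h$ is the entrywise reciprocal. We use it in both directions. Explicit naive trajectories give lower bounds for the equilibrium, and orthogonality relations of the equilibrium give upper bounds for the naive planner. Together with a renewal representation, the identity yields the exact long-horizon price of the equilibrium for every nonincreasing log-convex discount function.

Section 2 gives the duality theorem. Sections 3, 4 and 5 treat the feedback equilibrium strategy, the naive strategy and the open-loop equilibrium control. Section 6 compares them and shows what fails without log-convexity. Examples and conclusions follow in Sections 7 and 8. Two proofs are deferred to the Appendix.

\section{Duality between sophisticated and naive planning}

\begin{definition}\rm
(a) Matrices $\Phi_0,\dots,\Phi_{N-1}$ form a \emph{linear feedback equilibrium strategy} if, for each $t$ and each state $\xi$ at time $t$, the action $u_t=\Phi_t\xi$ minimizes $J(t,\xi;u)$ given that $u_k=\Phi_kX_k$ for $k>t$.

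(b) The \emph{naive strategy} applies at each time $t$ the first action of the unique optimal control of Problem (LQ) for $(t,X_t)$.

(c) A control $u$, with state $X$ starting from $(0,x)$, is an \emph{open-loop equilibrium control} if each $u_t$ minimizes $J(t,X_t;\cdot)$ when the random variables $u_k$, $k>t$, are held fixed.
\end{definition}

Since $R_t>0$, backward induction gives exactly one strategy as in (a); see \cite[Theorem 3.3 and Corollary 3.4]{LNZ}. We write $u^{\fb}$ and $u^{\nv}$ for the controls generated from $(0,x)$ by (a) and (b). Open-loop equilibria need not exist or be unique, so $\Gamma_N^{\ol}$ is defined over the instances that have exactly one.

\begin{remark}\label{scale}\rm
The prices do not change if $h_{t,k}$ is replaced by $a_th_{t,k}b_k$ with $a_t,b_k>0$. The factor $a_t$ affects no decision or ratio, and $b_k$ can be absorbed into $Q_k,R_k,G$. In particular, $h(j)$ and $h(j)/\delta^j$ have the same prices.
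\end{remark}

Let $\cH_0,\dots,\cH_N$ be real Hilbert spaces, $\cH=\bigoplus_k\cH_k$ and $\cH_{\ge t}=\bigoplus_{k\ge t}\cH_k$. Put
\[
\ip{y}{z}_t=\sum_{k=t}^Nh_{t,k}\ip{y_k}{z_k},\qquad \|y\|_t^2=\ip{y}{y}_t .
\]
For a given instance, the \emph{output} of a control is the vector $Y$ with components $Y_k=(Q_k^{1/2}X_k,R_k^{1/2}u_k)$ for $k<N$ and $Y_N=G^{1/2}X_N$. These lie in $L^2$ spaces, and the cost of self $t$ is $\|Y\|_t^2$.

\begin{definition}\rm
An \emph{$h$-chain} is a family $d_{-1},d_0,\dots,d_{N-1}$ in some such $\cH$, with $d_t\in\cH_{\ge t}$ for $t\in\T$ and
\begin{equation}\label{chain}
\ip{d_s}{d_t}_t=0,\qquad -1\le s<t\le N-1 .
\end{equation}
We write $d_{t,k}$ for the components of $d_t$, and set $d_N=0$, $e=d_{-1}$, $y^t=\sum_{s\le t}d_s$ and $y=y^{N-1}$.
\end{definition}

One should think of $e$ as the equilibrium output, $y$ as the optimal output, and $d_t$ as the effect of one deviation at time $t$.

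\begin{theorem}\label{dual}
For every discount array $h$ and every $\gamma>0$, the statements below are equivalent.

(i) With the array $h$, every instance satisfies $J(0,x;u^{\fb})\le\gamma V$.

(ii) With the array $1/h$, every instance satisfies $J(0,x;u^{\nv})\le\gamma V$.

(iii) Every $h$-chain satisfies $\|e\|_0^2\le\gamma\|y\|_0^2$.

In (i) and (ii) it suffices to consider deterministic instances with $m=1$ and $n=N+1$. Moreover,
\[
\Gamma^{\fb}_N(h)=\Gamma^{\nv}_N(1/h)<\infty .
\]
\end{theorem}

\emph{Proof.} This is given in Appendix A. \hfill$\square$

\medskip
The identity relates worst cases; it does not equate the two costs in a single instance. The proof constructs the dual system explicitly. Its impulse responses are the responses of the equilibrium closed loop, multiplied by the discount factors.

Passing to Gram matrices, as in the performance estimation method of \cite{DT}, we obtain a finite formula for both prices.

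\begin{corollary}
The common value in Theorem \ref{dual} is the supremum of $\sum_kh_{0,k}Z^k_{-1,-1}$ over positive semidefinite matrices $Z^k=(Z^k_{s,t})_{-1\le s,t\le\min(k,N-1)}$, $0\le k\le N$, subject to
\[
\sum_{k=0}^Nh_{0,k}\sum_{s,t}Z^k_{s,t}\le1,\qquad \sum_{k=t}^Nh_{t,k}Z^k_{s,t}=0\quad(-1\le s<t\le N-1).
\]
\end{corollary}

\emph{Proof.} Take $Z^k_{s,t}=\ip{d_{s,k}}{d_{t,k}}$ in (iii). Every positive semidefinite matrix is a Gram matrix. \hfill$\square$

\medskip
The upper bounds of Sections 3 and 4 rest on two identities.

\begin{lemma}
For an $h$-chain let $\Sigma=\sum_{t\ge0}\|d_t\|_t^2$ and $\tau_{t,k}=\sum_{s=t}^kd_{s,k}$. Then
\begin{equation}\label{energy}
\|e\|_0^2+\Sigma=\sum_{k=0}^N\Big[h_{k,k}|y_k|^2-\sum_{t=1}^k(h_{t,k}-h_{t-1,k})\,|y_k-\tau_{t,k}|^2\Big].
\end{equation}
Furthermore, for every symmetric matrix $(\lambda_{s,t})_{0\le s,t\le N}$,
\begin{equation}\label{mult}
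\sum_{t\ge0}\lambda_{t,t}\|d_t\|_t^2=\sum_{k=0}^N\sum_{s,t=0}^k\lambda_{s,t}\,h_{s\vee t,k}\ip{d_{s,k}}{d_{t,k}} .
\end{equation}
\end{lemma}

\emph{Proof.} By (\ref{chain}), $\|d_t\|_t^2=\|y^t\|_t^2-\|y^{t-1}\|_t^2$. Hence $\Sigma=\sum_k\sum_{t=0}^kh_{t,k}(|y_k^t|^2-|y_k^{t-1}|^2)$. Summation by parts gives (\ref{energy}), because $y^k_k=y_k$ and $y_k^{t-1}=y_k-\tau_{t,k}$. In (\ref{mult}), sum over $k$ first. The terms with $s\ne t$ then vanish by (\ref{chain}). \hfill$\square$

\medskip
The matching lower bounds come from one scalar system.

\begin{lemma}\label{scalar}
Let $g$ be a discount function with $g(j)\to b\in[0,\infty)$ and $g(j)^{1/j}\to1$.

(i) If $b>1/2$, then $\liminf_N\Gamma_N^{\nv}(g)\ge b^2/(2b-1)$.

(ii) If $b=1/2$, then $\Gamma_N^{\nv}(g)\to\infty$.

(iii) If $b<1/2$, then $\liminf_N\Gamma_N^{\nv}(g)^{1/N}>1$.
\end{lemma}

\emph{Proof.} Take $X_{k+1}=aX_k+u_k$ with $a=1+\lambda>1$, $X_0=1$, $Q_k=0$ and $R_k=G=1$. At time $t=N-j$, the plans of self $t$ are constrained only by
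\[
aX_t=a^{1-j}X_N-\sum_{i<j}a^{-i}u_{t+i}.
\]
By the Cauchy--Schwarz inequality, her optimal cost is $a^2X_t^2/S_j$ and her first action is $-aX_t/S_j$, where
\[
S_j=\sum_{i<j}\frac{a^{-2i}}{g(i)}+\frac{a^{2-2j}}{g(j)}>1,\qquad S_j\to S=\sum_{i\ge0}\frac{a^{-2i}}{g(i)}\in(1,\infty).
\]
Thus $X_{t+1}=\rho_jX_t$ with $\rho_j=a(1-1/S_j)>0$, and $\rho_j\to\rho=a(1-1/S)$. Also $V\to a^2/S$ as $N\to\infty$. By Abel's theorem, as $\lambda\downarrow0$,
\[
1/S=2b\lambda+o(\lambda),\qquad \rho=1+(1-2b)\lambda+o(\lambda).
\]
If $b<1/2$, fix $\lambda$ with $\rho>1$. The terminal cost $g(N)\prod_{j=1}^N\rho_j^2$ then grows exponentially, which gives (iii). In the other cases Fatou's lemma, applied to the control costs, gives
\[
\liminf_{N\to\infty}\frac{J(0,1;u^{\nv})}{V}\ge\frac1S\sum_{k\ge0}g(k)\rho^{2k}.
\]
Let $\lambda\downarrow0$ and use Abel's theorem again. The right side tends to $b^2/(2b-1)$ if $b>1/2$, and to infinity if $b=1/2$. \hfill$\square$

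\section{Price of the linear feedback equilibrium strategy}

A discount function has \emph{decreasing impatience} \cite{Prelec} if it is nonincreasing and log-convex, the latter meaning $h(j)^2\le h(j-1)h(j+1)$ for $j\ge1$. The ratios $h(j+1)/h(j)$ then increase to a limit $\delta\in(0,1]$, and $h(j)/\delta^j$ decreases to a limit $\beta\in[0,1]$. Define
\[
\kappa_N=\max_{0\le k\le N}\frac{h(N)}{h(k)h(N-k)}=\frac{h(N)}{h(\lfloor N/2\rfloor)\,h(\lceil N/2\rceil)} .
\]

\begin{theorem}\label{fbthm}
Let $h$ have decreasing impatience. For every $N$,
\begin{equation}\label{two}
\frac{(1+\kappa_N)^2}{4\kappa_N}\le\Gamma_N^{\fb}(h)\le\frac{\kappa_N^2}{2\kappa_N-1}.
\end{equation}
Furthermore, with $1/0=\infty$,
\begin{equation}\label{limit}
\lim_{N\to\infty}\Gamma_N^{\fb}(h)=\sup_N\Gamma_N^{\fb}(h)=\frac1{\beta(2-\beta)} .
\end{equation}
The growth is subexponential in $N$ even when $\beta=0$.
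\end{theorem}

The two bounds in (\ref{two}) differ by a factor less than two. To choose the multipliers in (\ref{mult}), we use Kaluza's theorem \cite{Kaluza} that log-convex sequences are renewal sequences. Its short proof is included.

\begin{lemma}\label{renew}
Let $h$ be a log-convex discount function. For each $k\ge0$ there is a random subset $\mathcal R$ of $\{0,\dots,k\}$ such that
\[
\mathbf P(s,t\in\mathcal R)=\frac{h(s)h(t-s)h(k-t)}{h(k)},\qquad 0\le s\le t\le k .
\]
\end{lemma}

\emph{Proof.} Define $f_1,f_2,\dots$ by $h(j)=\sum_{i=1}^jf_ih(j-i)$ for $j\ge1$. Then $f_1>0$, and induction gives
\[
h(j)f_{j+1}=\sum_{i=1}^jf_i\big[h(j+1)h(j-i)-h(j)h(j+1-i)\big]\ge0 .
\]
Give the set $\{0=t_0<\dots<t_r=k\}$ the weight $\prod_if_{t_i-t_{i-1}}$. By the recursion, the total weight is $h(k)$. Splitting at $s$ and $t$, the sets that contain both points have total weight $h(s)h(t-s)h(k-t)$. \hfill$\square$

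\medskip
\emph{Proof of Theorem \ref{fbthm}.} The lower bound in (\ref{two}) is Example \ref{ex1}. For the upper bound, Remark \ref{scale} lets us use the array
\[
\Theta_{t,k}=\frac{h(k-t)h(N)}{h(k)h(N-t)} .
\]
By log-convexity, $\Theta_{t,k}$ is nondecreasing in $t$. It runs from $\Theta_{0,k}=1$ to $c_k:=\Theta_{k,k}$, and $c_k\le\kappa:=\kappa_N$. If $\kappa=1$, the bound is immediate from (\ref{energy}). Assume $\kappa>1$ and take a $\Theta$-chain.

Fix $k$, and write $\theta_t=\Theta_{t,k}$. Define $\bar\tau_k$ by
\[
(c_k-1)\bar\tau_k=\sum_{t=1}^k(\theta_t-\theta_{t-1})\tau_{t,k}=\sum_{t=0}^k(\theta_t-1)d_{t,k},
\]
with $\bar\tau_k=0$ if $c_k=1$. When $c_k>1$, this is a convex combination of the $\tau_{t,k}$.

Let $\mathcal R$ be as in Lemma \ref{renew}, with expectation $\mathbf E$, and put $\zeta_t=c_t\mathbf 1_{\{t\in\mathcal R\}}$. Substitution gives
\[
\mathbf E\zeta_t=\theta_t,\qquad \mathbf E[\zeta_s\zeta_t]=\Theta_{s,t}\theta_t,\qquad 0\le s\le t\le k .
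\]
Choose $\lambda_{s,t}=\Theta_{s\wedge t,s\vee t}-1$, which does not depend on $k$. The last display shows that
\[
\lambda_{s,t}\,\theta_{s\vee t}=\mathbf E\big[(\zeta_s-1)(\zeta_t-1)\big]+(\theta_{s\wedge t}-1).
\]
The $k$-th summand on the right of (\ref{mult}) therefore equals
\[
\mathbf E\Big|\sum_{t=0}^k(\zeta_t-1)d_{t,k}\Big|^2+\sum_{t=1}^k(\theta_t-\theta_{t-1})|\tau_{t,k}|^2 .
\]
By Jensen's inequality, the two terms are at least $(c_k-1)^2|\bar\tau_k|^2$ and $(c_k-1)|\bar\tau_k|^2$. Since $\lambda_{t,t}=c_t-1\le\kappa-1$, we obtain
\begin{equation}\label{key}
(\kappa-1)\Sigma\ge\sum_kc_k(c_k-1)|\bar\tau_k|^2 .
\end{equation}
Insert (\ref{key}) in (\ref{energy}) and apply Jensen's inequality once more. Using $|y-\tau|^2+c|\tau|^2\ge\frac c{1+c}|y|^2$ for $c>0$, we get
\begin{align*}
\|e\|_0^2&\le\sum_k\Big[c_k|y_k|^2-(c_k-1)\Big(|y_k-\bar\tau_k|^2+\frac{c_k}{\kappa-1}|\bar\tau_k|^2\Big)\Big]\\
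&\le\sum_k\frac{c_k\kappa}{c_k+\kappa-1}|y_k|^2\le\frac{\kappa^2}{2\kappa-1}\|y\|_0^2 .
\end{align*}
Theorem \ref{dual} now gives (\ref{two}).

For the remaining claims, normalize $\delta=1$. Then $\kappa_N\le1/h(\lfloor N/2\rfloor)\le1/\beta$. This gives the upper bound in (\ref{limit}). It also gives subexponential growth, because $h(j+1)/h(j)\to1$. If $\beta=0$, then $\liminf_N\kappa_N\ge1/h(k)$ for every $k$, so $\kappa_N\to\infty$. If $\beta>0$, Theorem \ref{dual} and Lemma \ref{scalar}(i), with $g=1/h$ and $b=1/\beta$, give
\[
\liminf_N\Gamma_N^{\fb}(h)=\liminf_N\Gamma_N^{\nv}(1/h)\ge\frac{b^2}{2b-1}=\frac1{\beta(2-\beta)} .
\]
This proves (\ref{limit}). \hfill$\square$

\section{Price of the naive strategy}

A \emph{mixture of exponentials} is a discount function $h(j)=\int_{[0,1]}\rho^j\mu(d\rho)$, where $0^0=1$ and $\mu$ is a probability measure not concentrated at $0$. It describes a group whose members have different discount factors \cite{Weitzman}. Such a function has decreasing impatience. Here $\delta$ is the largest point of the support of $\mu$, and $\beta=\mu(\{\delta\})$ is the share of the most patient members. The next theorem says that the naive price is bounded exactly when these members form a strict majority.

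\begin{theorem}\label{nvthm}
Let $h$ be a mixture of exponentials.

(i) If $\beta>1/2$, then $\lim_N\Gamma_N^{\nv}(h)=\sup_N\Gamma_N^{\nv}(h)=\beta^2/(2\beta-1)$.

(ii) If $\beta=1/2$, then $\Gamma_N^{\nv}(h)\to\infty$ and $\Gamma_N^{\nv}(h)\le8N+2$.

(iii) If $\beta<1/2$, then $\liminf_N\Gamma_N^{\nv}(h)^{1/N}>1$.
\end{theorem}

\emph{Proof.} Normalize $\delta=1$. All lower bounds follow from Lemma \ref{scalar}, and the case $\beta=1$ is time-consistent. Let $1/2\le\beta<1$, $g=1/h$ and $\varepsilon=1/\beta-1\in(0,1]$. The sequence $g$ increases from $1$ to $1+\varepsilon$.

We first check that $g$ is concave. Put $a=h(j-1)-\beta$ and $c=h(j+1)-\beta$; both lie in $[0,\beta]$. The Cauchy--Schwarz inequality gives $h(j)\le\beta+\sqrt{ac}$. Hence
\[
2g(j)-g(j-1)-g(j+1)\ge\frac2{\beta+\sqrt{ac}}-\frac1{\beta+a}-\frac1{\beta+c}
=\frac{(\sqrt a-\sqrt c)^2(\beta-\sqrt{ac})}{(\beta+a)(\beta+c)(\beta+\sqrt{ac})}\ge0 .
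\]
So $\nu_j=g(j)-g(j-1)$, $1\le j\le N$, is nonnegative and nonincreasing. Set $\nu_{N+1}=0$.

By Theorem \ref{dual} it suffices to estimate $g$-chains. For these, (\ref{energy}) reads
\begin{equation}\label{en2}
\|e\|_0^2+\Sigma=\sum_k\Big[|y_k|^2+\sum_{t=1}^k\nu_{k-t+1}|y_k-\tau_{t,k}|^2\Big].
\end{equation}
Fix a window $I=[t,t+\ell)\cap\{0,\dots,N\}$. Replacing $e$ and all $d_s$ with $s\notin I$ by zero gives another chain. Applied to it, (\ref{en2}) yields
\[
\sum_{s\in I}\|d_s\|_s^2\ge\sum_{k\in I}|\tau_{t,k}|^2 .
\]
Sum over $t\ge1$. Each $s$ lies in at most $\ell$ windows, so $\ell\Sigma\ge\sum_{1\le t\le k<t+\ell}|\tau_{t,k}|^2$. Multiply by $\nu_\ell-\nu_{\ell+1}\ge0$ and sum over $1\le\ell\le N$. Since $\sum_\ell\ell(\nu_\ell-\nu_{\ell+1})=g(N)-1\le\varepsilon$, we find
\begin{equation}\label{win}
\sum_k\sum_{t=1}^k\nu_{k-t+1}|\tau_{t,k}|^2\le\varepsilon\Sigma .
\end{equation}

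Suppose $\varepsilon<1$. Then $|y-\tau|^2-|\tau|^2/\varepsilon\le|y|^2/(1-\varepsilon)$, so (\ref{en2}) and (\ref{win}) give
\[
\|e\|_0^2\le\sum_k\frac{g(k)-\varepsilon}{1-\varepsilon}|y_k|^2\le\frac1{1-\varepsilon^2}\sum_kg(k)|y_k|^2=\frac{\beta^2}{2\beta-1}\|y\|_0^2 .
\]
The second inequality uses $g(k)\le1+\varepsilon$. This proves (i).

Suppose $\varepsilon=1$. Expanding the squares in (\ref{en2}) and using (\ref{win}) and the Cauchy--Schwarz inequality, we get $\|e\|_0^2\le\|y\|_0^2+2\|y\|_0\sqrt\Sigma$. Let $\gamma=\max_{1\le j\le N}\Gamma_j^{\fb}(g)$, which is finite. Restricted to times after $t$, the family $(y^t,d_{t+1},\dots)$ is a $g$-chain with a shorter horizon. As $g$ is nondecreasing with values in $[1,2]$,
\[
\|d_t\|_t^2\le\|y^t\|_t^2\le|y_t|^2+2\|y^t\|_{t+1}^2\le|y_t|^2+2\gamma\|y\|_{t+1}^2\le2\gamma\|y\|_0^2 .
\]
Thus $\Sigma\le2N\gamma\|y\|_0^2$. The same estimates hold at every horizon up to $N$. Therefore $\gamma\le1+\sqrt{8N\gamma}$, which implies $\gamma\le8N+2$. \hfill$\square$

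\section{Price of the open-loop equilibrium control}

\begin{theorem}\label{olthm}
Let $h$ be a discount function.

(i) Suppose $h(j)=\beta\delta^j$ for all $j\ge1$, with $\beta,\delta>0$. Then every instance has a unique open-loop equilibrium control, and $\Gamma_N^{\ol}(h)=(1+\beta)^2/(4\beta)$ for $N\ge2$.

(ii) Otherwise, there is $j\ge2$ with $h(j)^2\ne h(j-1)h(j+1)$, and $\Gamma_N^{\ol}(h)=\infty$ for $N\ge j+1$.
\end{theorem}

\emph{Proof.} (i) Normalize $\delta=1$ and let
\[
F(u)=J(0,x;u)+(1-\beta)\sum_{k=1}^{N-1}\E[u_k^TR_ku_k].
\]
As a function of $u_t$ alone, $F$ differs from the cost of self $t$ by a constant. Since $F$ is a uniformly convex quadratic functional, its minimizer is the unique equilibrium.

In terms of outputs, $F=\ip{MY}{Y}_0$, where $M$ multiplies the control components at times $k\ge1$ by $1/\beta$ and fixes all others. Thus $M^2+\beta^{-1}I=(1+\beta^{-1})M$. Let $e$ and $y$ be the equilibrium output and the optimal output. Minimality gives $\ip{Me}{y-e}_0=0$, so
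\[
2\beta^{-1/2}\|Me\|_0\|e\|_0\le\|Me\|_0^2+\beta^{-1}\|e\|_0^2=(1+\beta^{-1})\ip{Me}{y}_0\le(1+\beta^{-1})\|Me\|_0\|y\|_0 .
\]
This Kantorovich-type estimate is the upper bound. Example \ref{ex1} attains it.

(ii) Choose $\sigma$ strictly between $1$ and $h(j-1)h(j+1)/h(j)^2$, and put
\[
U=\begin{pmatrix}1&1\\1&\sigma\end{pmatrix},\qquad W=\begin{pmatrix}h(j)&h(j+1)\\h(j-1)&\sigma h(j)\end{pmatrix}.
\]
Then $\det(WU)<0$. So $WU$ has one positive eigenvalue and one negative eigenvalue $-r_0$. Let $v$ be an eigenvector for $-r_0$.

Take a deterministic system whose state stores $1$, $u_0$ and $u_1$, and on which the other actions have no effect. Write $\mathbf u=(u_0,u_1)^T$ and $z=U(\mathbf u+v)$. Let the state cost be $z_1^2$ at time $j$, $z_2^2$ at time $j+1$, and zero at other times. Let $R_k=r>r_0$. The equilibrium conditions are $u_k=0$ for $k\ge2$ and $r\mathbf u+WU(\mathbf u+v)=0$. Their unique solution is $\mathbf u=r_0v/(r-r_0)$. Its cost tends to infinity as $r\downarrow r_0$. Meanwhile $V$ is at most the cost of the zero control, which does not depend on $r$. \hfill$\square$

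\section{Comparison}

For mixtures of exponentials, the long-horizon prices are as follows.
\[
\begin{array}{l|ccc}
 & \beta>1/2 & 0<\beta<1/2 & \beta=0\\ \hline
\text{feedback equilibrium} & 1/(\beta(2-\beta)) & 1/(\beta(2-\beta)) & \text{unbounded, subexponential}\\
\text{naive} & \beta^2/(2\beta-1) & \text{exponential} & \text{exponential}\\
\text{open-loop, $h$ quasi-hyperbolic} & (1+\beta)^2/(4\beta) & (1+\beta)^2/(4\beta) & \text{does not occur}\\
\text{open-loop, any other $h$} & \infty & \infty & \infty
\end{array}
\]
Under quasi-hyperbolic discounting with $\beta<1$, the open-loop equilibrium has the best long-horizon guarantee. For every other non-exponential mixture it has no guarantee, and the feedback equilibrium is the best of the three.

The limiting constants in the first two rows depend on $h$ only through $\beta$. One might therefore expect them to hold for every discount function that decreases from $1$ to $\beta$. This fails even for a single step.

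\begin{theorem}\label{step}
Fix $\beta\in(0,1)$. Let $h_L(j)=1$ for $j<L$ and $h_L(j)=\beta$ for $j\ge L$.

(i) Every nonincreasing discount function $h\ge\beta$ satisfies $\Gamma_N^{\fb}(h)\le1/\beta$, and
\[
\lim_{L\to\infty}\liminf_{N\to\infty}\Gamma_N^{\fb}(h_L)=1/\beta .
\]

(ii) For every sufficiently large $L$, the price $\Gamma_N^{\nv}(h_L)=\Gamma_N^{\fb}(1/h_L)$ grows at least exponentially in $N$.
\end{theorem}

\emph{Proof.} This is given in Appendix B. \hfill$\square$

\medskip
As $\beta\to1$, the worst relative loss of the equilibrium is thus of order $(1-\beta)^2$ under decreasing impatience. Under monotonicity alone it is of order $1-\beta$, and LQ problems are then as bad as the shortest path problems of \cite{KOR}.

Part (ii) holds however close $\beta$ is to $1$. For $0<\delta<\beta$, the function $\delta^j/h_L(j)$ is strictly decreasing and within a factor $1/\beta$ of exponential discounting, yet its equilibrium price is exponential for large $L$. The mechanism is a classical one from Fourier series: cutting off part of a bounded trigonometric polynomial can increase its maximum by a logarithmic factor.

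\section{Examples}

\begin{example}\rm
Let $h(j)=1/(1+j)$, the hyperbolic discount function of \cite[Example 1.1]{LNZ}. For the horizon $N=4$ used there, $\kappa_4=9/5$ and
\[
49/45\le\Gamma_4^{\fb}(h)\le81/65 .
\]
So the feedback equilibrium loses less than $25\%$ in every instance. For large $N$ we have $\kappa_N\sim N/4$, and its price lies between $(1+o(1))N/16$ and $(1+o(1))N/8$. Since $h(j)=\int_0^1\rho^jd\rho$ and $\beta=0$, the naive price is exponential. Since $h(2)^2\ne h(1)h(3)$, the open-loop price is infinite for $N\ge3$.
\end{example}

\begin{example}\rm
Let $h(j)=\beta\delta^j+(1-\beta)\rho^j$ with $0\le\rho<\delta\le1$. For $\beta=2/3$, the long-horizon prices of the feedback equilibrium and the naive strategy are $9/8$ and $4/3$, whatever $\rho$ and $\delta$ are. For $N\ge3$, the open-loop price is $25/24$ if $\rho=0$ and infinite if $\rho>0$. For $\beta=1/3$, the long-horizon feedback price is $9/5$, while the naive price is exponential.
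\end{example}

\section{Conclusion}

In definite LQ control with scalar discounting, sophisticated and naive planning have the same worst case once the discount factors are inverted. This duality leads to the exact long-horizon price of the feedback equilibrium under decreasing impatience, and to a sharp threshold for naive planning under mixtures of exponentials. We have not determined the leading constant for hyperbolic discounting, or the exact growth of the naive price at $\beta=1/2$. Indefinite weights and matrices that depend on the initial time, both allowed in \cite{LNZ}, are not covered.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A. Proof of Theorem \ref{dual}}

The forms $\ip{\cdot}{\cdot}_t$ always refer to $h$, and $\ip{\cdot}{\cdot}$ is the unweighted inner product of $\cH$. Adjoints and orthogonal complements refer to the latter. Let $M_t$ act on $\cH_k$ as multiplication by $h_{t,k}$ if $k\ge t$, and as the identity if $k<t$. Under the array $1/h$, the cost of self $0$ is $\|z\|_*^2:=\ip{M_0^{-1}z}{z}$. Note that $|\ip{z}{y}|\le\|z\|_*\|y\|_0$. We begin with two constructions.

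\medskip
\emph{Projections.} Let $\cN_0\supset\dots\supset\cN_{N-1}$ be finite-dimensional subspaces with $\cN_t\subset\cH_{\ge t}$. Let $\Pi_tz$ be the minimizer of $\ip{M_t^{-1}p}{p}$ over $p\in z+\cN_t$. Then $\Pi_t$ is the projection with kernel $\cN_t$ and range $(M_t^{-1}\cN_t)^\perp$. Consequently,
\begin{equation}\label{adj}
\Pi_t^*\text{ is the projection with range }\cN_t^\perp\text{ and kernel }M_t^{-1}\cN_t .
\end{equation}
Put $\Pi=\Pi_{N-1}\cdots\Pi_0$, so that $\Pi^*=\Pi_0^*\cdots\Pi_{N-1}^*$.

\medskip
\emph{Realization.} Let $b_{-1}\in\cH$, and let $b_t\in\cH_{\ge t}$ with $b_{t,t}\ne0$ for $t\in\T$. We build a deterministic instance with scalar actions $v_t$ whose costs are those of the output $b_{-1}+\sum_tv_tb_t$.

The state has coordinates $X^{(-1)},\dots,X^{(N-1)}$ and starts from $(1,0,\dots,0)$. At time $k$, the coordinate $X^{(k)}$ is overwritten by $v_k$. Put $E_kX=\sum_{s<k}X^{(s)}b_{s,k}$. The stage cost is $|E_kX_k+v_kb_{k,k}|^2$ and the terminal cost is $|E_NX_N|^2$. In the variable $u_k=v_k+\ip{b_{k,k}}{E_kX_k}/|b_{k,k}|^2$, the stage cost becomes
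\[
|b_{k,k}|^2u_k^2+\Big(|E_kX_k|^2-\frac{\ip{b_{k,k}}{E_kX_k}^2}{|b_{k,k}|^2}\Big).
\]
This has the required form, with $R_k>0$ and $Q_k\ge0$. The substitution only relabels the actions available at each state. It therefore preserves the optimal, feedback equilibrium and naive trajectories.

\medskip
(iii)$\Rightarrow$(i). Take an instance, and let $(X^*,u^*)$ be optimal for self $0$. Let $y^t$ be the output obtained by using $u^*$ up to and including time $t$, and the strategy $\Phi$ afterwards. Then $e=y^{-1}$ is the equilibrium output and $y=y^{N-1}$ is the optimal output.

By linearity, $d_t=y^t-y^{t-1}$ lies in $\cH_{\ge t}$. It is the output produced from the zero state at time $t$ by the action $u_t^*-\Phi_tX_t^*$, followed by $\Phi$. For $s<t$, the part of $d_s$ from time $t$ onwards is the output of $\Phi$ from some state $\xi$ at time $t$. Hence $d_s+\lambda d_t$ describes a deviation by self $t$ alone at $\xi$. The equilibrium property gives $\|d_s+\lambda d_t\|_t\ge\|d_s\|_t$ for all real $\lambda$, which is (\ref{chain}). Now apply (iii).

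\medskip
(iii)$\Rightarrow$(ii). Take an instance with the array $1/h$. Let $p^t$ be the output of the control that equals $u^{\nv}$ before time $t$ and is optimal for self $t$ from then on. Then $\|p^0\|_*^2=V$, and $z=p^{N-1}$ is the naive output. Let
\[
\cN_t=\operatorname{span}\{p^s-p^{s-1}:\max(t,1)\le s\le N-1\}.
\]
Each element of $\cN_t$ is generated from the zero state by a control that vanishes before $t$. It is thus an admissible variation for self $t$. By optimality, $\Pi_0p^0=p^0$ and $\Pi_tp^{t-1}=p^t$ for $t\ge1$. Hence $z=\Pi p^0$.

Define $y=y^{N-1}=M_0^{-1}z$, $y^{t-1}=\Pi_t^*y^t$, $d_t=y^t-y^{t-1}$ and $e=y^{-1}=\Pi^*y$. By (\ref{adj}), $M_td_t\in\cN_t$, and $y^s\in\cN_{s+1}^\perp\subset\cN_t^\perp$ for $s<t$. So these vectors form an $h$-chain, and
\[
\|z\|_*^2=\ip{\Pi p^0}{y}=\ip{p^0}{e}\le\sqrt{\gamma}\,\|p^0\|_*\|y\|_0=\sqrt{\gamma V}\,\|z\|_* .
\]
This is (ii).

\medskip
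For the converse implications, it suffices to prove (iii) for chains with $d_{t,t}\ne0$ for all $t\in\T$. Indeed, add to each $\cH_t$ a new coordinate, in which $d_t$ has the entry $\eta\ne0$ and all other members vanish. This preserves (\ref{chain}) and $\|e\|_0$, and changes $\|y\|_0^2$ by $O(\eta^2)$.

\medskip
(i)$\Rightarrow$(iii). Realize $b_s=d_s$, $-1\le s\le N-1$, with the array $h$. If all later selves take $v_k=0$, the cost of self $t$ at a state $X$ is $\|\sum_{s<t}X^{(s)}d_s+v_td_t\|_t^2$. By (\ref{chain}) it is minimized at $v_t=0$. So $v\equiv0$ is the feedback equilibrium, and its output is $e$. The control $v\equiv1$ has output $y$. Therefore $\|e\|_0^2\le\gamma V\le\gamma\|y\|_0^2$.

\medskip
(ii)$\Rightarrow$(iii). Realize $b_{-1}=M_0e$ and $b_t=M_td_t$ with the array $1/h$. Put $\cN_t=\operatorname{span}\{b_s:s\ge t\}$. Self $t$ replaces the current plan $p$ by $\Pi_tp$, so the naive output is $\Pi b_{-1}$. Also $V\le\|b_{-1}\|_*^2=\|e\|_0^2$.

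By (\ref{chain}), $y^{t-1}\in\cN_t^\perp$, and clearly $d_t\in M_t^{-1}\cN_t$. So (\ref{adj}) gives $\Pi_t^*y^t=y^{t-1}$, and hence $\Pi^*y=e$. It follows that
\[
\|e\|_0^2=\ip{b_{-1}}{\Pi^*y}=\ip{\Pi b_{-1}}{y}\le\sqrt{\gamma V}\,\|y\|_0\le\sqrt\gamma\,\|e\|_0\|y\|_0 .
\]
This is (iii).

\medskip
Both converse implications used only deterministic instances with $m=1$ and $n=N+1$. Finally, (\ref{chain}) gives $\ip{M_ty^{t-1}}{y^{t-1}}\le\ip{M_ty^t}{y^t}$. The norms defined by the $M_t$ are equivalent, with constants depending only on $h$. So (iii) holds for some finite $\gamma$. \hfill$\square$

\subsection*{B. Proof of Theorem \ref{step}}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

If $h\ge\beta$ is nonincreasing, (\ref{energy}) gives $\|e\|_0^2\le\sum_k|y_k|^2\le\beta^{-1}\|y\|_0^2$. This is the upper bound in (i).

For the lower bounds we construct chains for $g(j)=1+\varepsilon\mathbf 1_{\{j\ge L\}}$. The choice $\varepsilon=\beta-1$ gives $h_L$, and $\varepsilon=1/\beta-1$ gives $1/h_L$. We use the Fej\'er--Riesz theorem \cite[Section 1.2]{Szego}: a nonnegative cosine polynomial equals $|r(e^{i\theta})|^2$ for some real polynomial $r$ of the same degree.

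\medskip
\emph{Step 1: orthogonal shifts.} Let $\varphi(z)=\sum_{j=0}^K\varphi_jz^j$ have degree $K\ge1$ and coefficients in $\R^2$. Put $\varphi_+(z)=\sum_{j\ge L}\varphi_jz^j$, and set $\varphi_j=0$ outside $0\le j\le K$. Suppose that
\begin{equation}\label{flat}
|\varphi(z)|^2+\varepsilon|\varphi_+(z)|^2\quad\text{is constant on }|z|=1 .
\end{equation}
For $\ell\ge1$, the $\ell$-th Fourier coefficient of this function is $\sum_jg(j)\ip{\varphi_{j+\ell}}{\varphi_j}$, which must therefore vanish. For $t\in\mathbb Z$ let $\psi_t=(\varphi_{k-t})_{0\le k\le N}$. With respect to $g$, we get
\begin{equation}\label{orth}
\ip{\psi_s}{\psi_t}_t=0\qquad\text{for } s<t,\quad 0\le t\le N-K .
\end{equation}

\emph{Step 2: the polynomials.} Let $S(z)=\sum_{j=1}^pz^j/j$ and $H=S(1)$, so that $H\to\infty$ as $p\to\infty$. For $0<\theta\le\pi$ write $S(e^{i\theta})=\xi+i\eta$ and $\omega=\min(1,p\theta)$. We have the classical estimates
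\begin{equation}\label{trig}
|\eta|\le5\omega,\qquad \xi\ge-\pi,\qquad H-\xi\ge\omega^2/\pi^2 .
\end{equation}
Indeed, by summation by parts the terms with $j>1/\theta$ contribute at most $\pi$ in modulus. The other terms have positive real parts, and their imaginary parts sum to a number in $[0,1]$. Together with $|\eta|\le p\theta$, this proves the first two estimates. For the third, use $1-\cos j\theta\ge2j^2\theta^2/\pi^2$ for $j\le\min(p,\pi/\theta)$.

Let $L\ge2p+1$ and $\lambda\in\R$. For a real polynomial $r$ of degree at most $2p$, put
\[
\varphi(z)=\Big(z^{L-1}\big[S(z)-\lambda S(1/z)\big],\ r(z)\Big).
\]
Then $\varphi_+=(z^{L-1}S(z),0)$. Condition (\ref{flat}) says that $|r(e^{i\theta})|^2+f_\lambda(\cos\theta)$ is constant, where
\[
f_\lambda(\cos\theta)=\big[(1-\lambda)^2+\varepsilon\big]\xi^2+\big[(1+\lambda)^2+\varepsilon\big]\eta^2 .
\]
Here $f_\lambda$ is a real polynomial of degree at most $2p$.

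\medskip
\emph{Step 3: proof of (i).} Take $\varepsilon=\beta-1$ and $\lambda=\beta$. By (\ref{trig}),
\[
f_\beta(\cos\theta)=-\beta(1-\beta)\xi^2+\beta(3+\beta)\eta^2\le100 .
\]
Choose $r$ with $|r(e^{i\theta})|^2=100-f_\beta(\cos\theta)$. Then
\[
\sum_jg(j)\varphi_j=(0,r(1)),\qquad \varphi(1)=((1-\beta)H,r(1)),\qquad r(1)^2=100+\beta(1-\beta)H^2 .
\]
Let $e_k=(1,0)$ for all $k$. Let $d_t=c\psi_t$ for $0\le t\le N-K$, and $d_t=0$ for larger $t$. By (\ref{orth}) and the first identity above, this is a chain.

We have $y_k=(1,0)+c\varphi(1)$ for $K\le k\le N-K$, and the other components are bounded uniformly in $N$. The best choice of $c$ gives $|(1,0)+c\varphi(1)|^2=r(1)^2/|\varphi(1)|^2$. Hence, for all $L\ge2p+1$,
\[
\liminf_{N\to\infty}\Gamma_N^{\fb}(h_L)\ge1+\frac{(1-\beta)^2H^2}{100+\beta(1-\beta)H^2}.
\]
The right side tends to $1/\beta$ as $p\to\infty$.

\medskip
\emph{Step 4: proof of (ii).} Take $\varepsilon=1/\beta-1>0$. Fix $p$ so large that $\varepsilon(H-\pi)/\pi^2-25(4+\varepsilon)\ge1$. By (\ref{trig}) and $\omega\ge\theta/\pi$,
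\[
f_1(1)-f_1(\cos\theta)=\varepsilon(H^2-\xi^2)-(4+\varepsilon)\eta^2\ge\omega^2\ge\frac2{\pi^2}(1-\cos\theta).
\]
For $z_0\ge1$ put $\lambda=S(z_0)/S(1/z_0)$ and $x_0=(z_0+1/z_0)/2$, and consider the polynomial
\[
q(x)=\frac{f_\lambda(x_0)-f_\lambda(x)}{x_0-x}.
\]
Its coefficients depend continuously on $z_0$, and $q\ge2/\pi^2$ on $[-1,1]$ when $z_0=1$. Fix $z_0>1$ for which $q$ is still positive on $[-1,1]$.

Write $q(\cos\theta)=2z_0|\tilde r(e^{i\theta})|^2$ with $\tilde r$ real of degree at most $2p-1$, and let $r(z)=(z_0-z)\tilde r(z)$. Since $|z_0-e^{i\theta}|^2=2z_0(x_0-\cos\theta)$, we have $|r(e^{i\theta})|^2+f_\lambda(\cos\theta)=f_\lambda(x_0)$. Thus (\ref{flat}) holds. By the choices of $\lambda$ and $r$, also $\varphi(z_0)=0$.

Let $e=\sum_{t=-K}^{-1}z_0^{-t}\psi_t$. Let $d_t=z_0^{-t}\psi_t$ for $0\le t\le N-K$, and $d_t=0$ for larger $t$. By (\ref{orth}) this is a chain. For $N\ge K$, the number $\|e\|_0$ does not depend on $N$, and it is positive because $e_{K-1}=z_0\varphi_K\ne0$.

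On the other hand, $y_k=z_0^{-k}\varphi(z_0)=0$ for $k\le N-K$, and the remaining $K$ components of $y$ are $O(z_0^{-N})$. By Theorem \ref{dual}, for each $L\ge2p+1$ there is $c>0$ such that
\[
\Gamma_N^{\nv}(h_L)=\Gamma_N^{\fb}(1/h_L)\ge c\,z_0^{2N},\qquad N\ge K .
\]
This completes the proof. \hfill$\square$

\begin{thebibliography}{99}\small

\bibitem{AMK} Y. Akagi, N. Marumo and T. Kurashima, Analytically tractable models for decision making under present bias, \emph{Proc. AAAI Conference on Artificial Intelligence}, 2024.

\bibitem{AM} B. D. O. Anderson and J. B. Moore, \emph{Optimal Control: Linear Quadratic Methods}, Prentice-Hall, 1990.

\bibitem{CLW} Y. Chen, Z. Li and H. Wang, Infinite-horizon time-inconsistent stochastic linear-quadratic optimal control problems, arXiv:2612.38251, 2026.

\bibitem{DT} Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, \emph{Math. Program.} 145 (2014), 451--482.

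\bibitem{HJZ} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control, \emph{SIAM J. Control Optim.} 50 (2012), 1548--1572.

\bibitem{Kaluza} T. Kaluza, \"Uber die Koeffizienten reziproker Potenzreihen, \emph{Math. Z.} 28 (1928), 161--170.

\bibitem{KO} J. Kleinberg and S. Oren, Time-inconsistent planning: a computational problem in behavioral economics, \emph{Proc. ACM Conference on Economics and Computation}, 2014.

\bibitem{KOR} J. Kleinberg, S. Oren and M. Raghavan, Planning problems for sophisticated agents with present bias, \emph{Proc. ACM Conference on Economics and Computation}, 2016; arXiv:1603.08177.

\bibitem{LH} T. Lattimore and M. Hutter, Time consistent discounting, arXiv:1107.5528, 2011.

\bibitem{LNZ} X. Li, Y.-H. Ni and J.-F. Zhang, On time-consistent solution to time-inconsistent linear-quadratic optimal control of discrete-time stochastic systems, arXiv:1703.01942, 2017.

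\bibitem{NLZK} Y.-H. Ni, X. Li, J.-F. Zhang and M. Krstic, Mixed equilibrium solution of time-inconsistent stochastic LQ problem, arXiv:1802.03032, 2018.

\bibitem{OR} T. O'Donoghue and M. Rabin, Doing it now or later, \emph{Amer. Econ. Rev.} 89 (1999), 103--124.

\bibitem{Pollak} R. A. Pollak, Consistent planning, \emph{Rev. Econ. Stud.} 35 (1968), 201--208.

\bibitem{Prelec} D. Prelec, Decreasing impatience: a criterion for non-stationary time preference and ``hyperbolic'' discounting, \emph{Scand. J. Econ.} 106 (2004), 511--532.

\bibitem{Strotz} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, \emph{Rev. Econ. Stud.} 23 (1955), 165--180.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Weitzman} M. L. Weitzman, Gamma discounting, \emph{Amer. Econ. Rev.} 91 (2001), 260--271.

\bibitem{Yong1} J. Yong, A deterministic linear quadratic time-inconsistent optimal control problem, \emph{Math. Control Relat. Fields} 1 (2011), 83--118.

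\bibitem{Yong2} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations---time-consistent solutions, \emph{Trans. Amer. Math. Soc.} 369 (2017), 5467--5523.

\bibitem{Zhang} J. Zhang, Is a sophisticated agent always a wise one?, arXiv:2304.12273, 2023.

\end{thebibliography}

\end{document}
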